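# Monotonicity of Preconditioned Hamiltonian Monte Carlo: Synchronization without Convexity for Scalar Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study preconditioned Hamiltonian Monte Carlo (pHMC) for scalar path measures and lattice fields. The potential has bounded second and third derivatives and is strongly convex at large scales, but it may have any number of wells of any depth. If the preconditioner has a large enough mass and the integration time is at most one, the pHMC proposal preserves the pointwise order. For path measures we deduce that two exact chains, or two unadjusted chains with a small step size, approach each other exponentially fast when they share their velocities. The rate and the admissible step size depend neither on the mesh nor on the length of the path. Adjusted chains synchronize almost surely at such a uniform rate if the step size is below a constant times the inverse length. For a double-well field on lattice tori of any dimension, uniform contraction of exact pHMC holds if and only if the susceptibility is bounded.

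**Keywords and phrases:** Hamiltonian Monte Carlo; preconditioning; synchronous coupling; monotonicity; path measures; logarithmic Sobolev inequality; phase transition.

## 1 Introduction

### 1.1 Preconditioned HMC

Hamiltonian Monte Carlo (HMC) alternates between drawing a Gaussian velocity and following a Hamiltonian trajectory. The preconditioned version of Beskos et al. (2011) is defined directly on function space. We consider targets of the form

$$
d\pi(q)\propto\exp\Big(-\tfrac12\langle q,-\Delta q\rangle-\int_S V(q(s))\,ds\Big)\,dq,\qquad q:S\to\mathbb R. \tag{1}
$$

The index set $S$ is an interval in transition path sampling, a circle in path integral molecular dynamics, and a discrete torus in lattice field theory. The dimension becomes large for two different reasons: the mesh is refined, or the volume $|S|$ grows.

The algorithm is called *exact* if it uses the true flow, *unadjusted* if it uses a numerical integrator, and *adjusted* if the integrator is followed by a Metropolis test.

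### 1.2 Convexity and the Synchronous Coupling

The *synchronous coupling* runs two chains with the same random numbers. It is the standard tool for strongly log-concave targets. Without convexity a single step can increase distances, so the existing non-convex coupling theory modifies the velocities of the second chain.

Pidstrigach (2020) nevertheless observed numerically that synchronously coupled pHMC chains merge for a double-well path measure with a low barrier. For high barriers they did not merge. This raises the question of what limits the synchronous coupling once the algorithm is suitably tuned.

### 1.3 Prior Work

Under strong convexity, synchronous contraction was proved by Mangoubi and Smith (2017), Chen and Vempala (2019) and Bou-Rabee, Eberle and Zimmer (2020). Heng and Jacob (2019) use it, under local convexity, to construct unbiased estimators. Pidstrigach (2020) treats pHMC under a convexity-type condition, with a global estimate for exact pHMC and a one-step estimate on balls for adjusted pHMC. Fahy and Hamann (1992) had already observed that common velocity resets can synchronize particles in non-convex potentials.

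Bou-Rabee and Eberle (2021) and Glatt-Holtz and Mondaini (2022) prove mesh-independent convergence of exact pHMC without convexity, by shifting the velocities of the low modes. Their results allow vector-valued paths but are not uniform in the volume. The explicit rate in the former paper contains a factor $e^{-R/T}$, where $R$ grows with the path length. Bou-Rabee and Schuh (2023) obtain size-independent rates for weakly interacting mean-field models. In finite dimensions, Monmarché (2024) derives entropy decay for exact HMC from a logarithmic Sobolev inequality. That result concerns the law of one chain, rather than two chains with common noise.

Order preservation is a classical tool for spin systems and first-order stochastic equations (Martinelli and Olivieri 1994; Propp and Wilson 1996; Flandoli, Gess and Scheutzow 2017; Butkovsky and Scheutzow 2020). Baesens and MacKay (2004) found a preserved order for strongly damped second-order systems.

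### 1.4 Placement of this Work

Our starting point is that the undamped pHMC proposal for (1) is monotone, provided that the preconditioner $(m^2-\Delta)^{-1}$ satisfies $m^2\ge\sup V''$ and the integration time is at most $\pi/2$. We are not aware of an earlier use of this fact.

Under Assumptions 2.1 and 2.2 below, monotonicity turns a logarithmic Sobolev inequality into exponential contraction of the synchronous coupling, up to a prefactor. For path measures the inequality always holds uniformly, so no barrier is too high. For a lattice double well, uniform contraction ends at the phase transition, which lies strictly beyond the loss of convexity.

The proofs borrow several ideas. Lemma 3.4 adapts the modified entropy of Monmarché (2024). Combining entropy decay with locality goes back to Stroock and Zegarlinski (1992), and the weights are in the spirit of Hairer and Mattingly (2008). The static estimates in Section 3.3.4 use the localization argument of Chen and Eldan (2022) and, on lattices, follow Bauerschmidt and Dagallier (2024). Uniform logarithmic Sobolev inequalities for chains with a fixed mesh go back to Zegarlinski (1996).

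## 2 Preliminaries

### 2.1 Assumptions

We treat two settings together.

**(P) Paths.** $S$ is $[0,\tau]$ with the Dirichlet Laplacian, or a circle of length $\tau$, where $\tau\ge3$. We also allow the grid of mesh $\delta\le1$ in either space, with $\tau/\delta\in\mathbb N$, mass $\delta$ at each interior point, and the three-point Laplacian. We set $d=1$.

**(L) Lattices.** $S=(\mathbb Z/N\mathbb Z)^d$, $N\ge3$, with counting measure and the nearest-neighbour Laplacian.

We write $|s-r|$ for the distance on $S$, $|S|$ for the total mass, and $\langle\cdot,\cdot\rangle$ for the $L^2(S)$ product. The state space $\mathcal B$ consists of the continuous functions on $S$, with the supremum norm. Inequalities between functions are pointwise.

**Assumption 2.1.** $V\in C^3(\mathbb R)$, the derivatives $V''$ and $V'''$ are bounded, and there are $\mu,A>0$ such that
$$V'(u+b)-V'(u)\ge\mu b\qquad\text{for all }u\in\mathbb R,\ b\ge A .$$

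The last condition holds whenever $V$ is strongly convex outside a compact set. The next assumption concerns only the tuning, and can be met for every such $V$.

**Assumption 2.2.** The mass $m$ and the integration time $T$ satisfy $m^2\ge\sup|V''|$ and $0<T\le1$.

Put
$$C=(m^2-\Delta)^{-1},\qquad \pi_0=\mathcal N(0,C),\qquad \Phi(q)=\int_S\big(V(q)-\tfrac12m^2q^2\big).$$
The precise meaning of (1) is $d\pi\propto e^{-\Phi}d\pi_0$, and this measure does not depend on $m$. We have $-D\Phi(q)=F(q)$ with $F(u)=m^2u-V'(u)$. The Cameron–Martin space $\mathcal H$ has norm $|\zeta|_{\mathcal H}^2=\langle\zeta,C^{-1}\zeta\rangle$, and $\nabla$ denotes the gradient in $\mathcal H$.

Constants $K,c>0$ may change from line to line. They depend only on $V,m,T,d$ and, where it is assumed, on the constant $\Lambda$ of Definition 2.1. They never depend on $\tau,\delta,N$ or the step size. A subscript as in $K_p$ indicates an additional dependence.

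The assumptions give
$$0\le F'\le L:=2m^2,\qquad |F(u)|\le(m^2-\mu)|u|+K. \tag{2}$$
For some $a_0=a_0(m,d)>0$, the symmetric kernel of $C$ satisfies
$$0\le C(s,r)\le Ke^{-2a_0|s-r|},\qquad m^2\int_S C(s,r)\,dr\le1. \tag{3}$$
In (P) this follows from the explicit exponential kernel on $\mathbb R$ or $\delta\mathbb Z$, by the maximum principle or by periodization. In (L) it follows from the random walk expansion.

A ball of radius $R\ge1$ has mass at most $KR^d$ and is covered by $KR^d$ unit balls. For $v\sim\pi_0$,
$$\mathbb P\Big(\sup_{|r-s|\le1}|v(r)|>u\Big)\le Ke^{-cu^2}. \tag{4}$$
This is immediate in (L). In (P) it follows by Gaussian chaining from $\mathbb E(v(s)-v(r))^2\le|s-r|$.

**Definition 2.1.** The target satisfies $\mathrm{LSI}(\Lambda)$ if
$$\operatorname{Ent}_\pi f\le\frac\Lambda2\, I(f),\qquad I(f):=\int\frac{|\nabla f|_{\mathcal H}^2}{f}\,d\pi,$$
for all $f>0$ such that $\log f$ is Lipschitz and $C^1$ on $\mathcal B$.

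We will repeatedly use the following consequence of the variational formula for entropy. If $\mathbb Ee^{t\xi}\le e^{\sigma^2t^2/2}$ for all real $t$, and $f\ge0$, then
$$(\mathbb E[f\xi])^2\le2\sigma^2\,\mathbb E[f]\operatorname{Ent}f. \tag{5}$$

### 2.2 The Algorithms

The preconditioned dynamics is $\ddot q=-q+CF(q)$ with initial position $x$ and velocity $v$. One step of the splitting integrator consists of the kick $v\mapsto v+\frac h2CF(q)$, the flow of $\ddot q=-q$ for time $h$, and a second kick. We always require $T/h\in\mathbb N$, and $h=0$ stands for the exact flow.

In both cases, variation of constants gives
$$q_t=x\cos t+v\sin t+\int_{[0,t)}\sin(t-t')\,CF(q_{t'})\,\nu_h(dt'),\qquad0\le t\le T. \tag{6}$$
Here $\nu_0$ is Lebesgue measure, while $\nu_h$ has mass $h/2$ at $0$ and mass $h$ at $h,2h,\dots$. *Grid times* are the multiples of $h$, or all times if $h=0$.

Exact and unadjusted pHMC are the chains $X_n=q_T(X_{n-1},v_n)$ with independent $v_n\sim\pi_0$. Their kernel is $P_h$, and $P:=P_0$.

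### 2.3 Acceptance Probability

Let $h>0$ and $\varphi(t)=\frac d{dt}\Phi(q_t)=-\langle F(q_t),\dot q_t\rangle$. The energy error is
$$
\begin{aligned}
\Delta H(x,v)={}&\Phi(q_T)-\Phi(x)-\frac h2\sum_{k=0}^{T/h-1}\big(\varphi(kh+)+\varphi((k+1)h-)\big)\\
&+\frac{h^2}8\big(|CF(q_T)|_{\mathcal H}^2-|CF(x)|_{\mathcal H}^2\big).
\end{aligned}\tag{7}
$$
This is the formula of Beskos et al. (2011), written with the velocities between kicks. Adjusted pHMC draws an independent uniform variable $U_n$ on $[0,1]$. It moves to $q_T(X_{n-1},v_n)$ if $U_n\le\alpha(X_{n-1},v_n)$, where $\alpha=1\wedge e^{-\Delta H}$, and otherwise stays at $X_{n-1}$.

The rotations preserve $\pi_0\otimes\pi_0$, and the kicks are Cameron–Martin shifts. Hence the integrator followed by a velocity flip is an involution with Radon–Nikodym derivative $e^{-\Delta H}$ under $\pi\otimes\pi_0$. Adjusted pHMC is therefore $\pi$-reversible (Tierney 1998). As $h\to0$, the endpoint $q_T$ converges to the exact one and $\Delta H\to0$ pointwise, so $P$ is also $\pi$-reversible.

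## 3 Convergence of pHMC

### 3.1 Monotonicity

**Proposition 3.1.** *Let Assumption 2.1 hold, and let $V''\le m^2$ and $T\le\pi/2$. For every $h\ge0$ and $v\in\mathcal B$,*
$$x\le y\quad\Longrightarrow\quad q_T(x,v)\le q_T(y,v).$$

*Proof.* In (6), the factors $\cos t$ and $\sin(t-t')$, the measure $\nu_h$ and the kernel of $C$ are nonnegative, and $F$ is increasing. Thus the Picard iterates for $x$ and $y$, both started from zero, are ordered. They converge because $F$ is Lipschitz. ∎

The bound $\pi/2$ is optimal, as the case $F=0$ shows.

### 3.2 Coupling of the Velocities

From now on Assumptions 2.1 and 2.2 are in force. All chains use the same variables $v_n$ and $U_n$. The chains $X$ and $Y$ start at $x$ and $y$.

**Theorem 3.1 (Exact and unadjusted pHMC).** *Assume $\mathrm{LSI}(\Lambda)$. There are $K,c,p,h_0>0$, depending only on $V,m,T,d,\Lambda$, such that for $0\le h\le h_0$, $n\ge0$ and $\|x\|_\infty,\|y\|_\infty\le R$,*
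$$\mathbb E\|X_n-Y_n\|_1\le K(1+R)^pe^{-cn}\|x-y\|_1, \tag{8}$$
$$\mathbb E\|X_n-Y_n\|_\infty\le K|S|(1+R)^pe^{-cn}\|x-y\|_\infty. \tag{9}$$

**Corollary 3.1.** *Under the same assumptions, the Wasserstein distance $\mathcal W^1$ for the norm $|S|^{-1}\|\cdot\|_1$ satisfies*
$$\mathcal W^1\big(P_h^n(x,\cdot),\pi\big)\le K(1+\|x\|_\infty)^{p+1}e^{-cn}+Kh^2 .$$

The Metropolis test need not preserve the order. Synchronization nevertheless persists at a fixed step size and over an infinite time horizon.

**Theorem 3.2 (Adjusted pHMC).** *Assume $\mathrm{LSI}(\Lambda)$ and $0<h\le h_0$. There are $K,c>0$, depending only on $V,m,T,d,\Lambda$, with the following properties.*

*(i) Let $R\ge\max\{1,\|x\|_\infty\}$, $0<\varepsilon\le\frac12$ and $\ell=\log(|S|R/\varepsilon)$. Let $Z$ be the adjusted chain with $Z_0\sim\pi$, independent of the noise. If $h^2\le\varepsilon/(K|S|(R+\ell)^4)$, then*
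$$\mathbb P\big(\|X_n-Z_n\|_\infty\le e^{-cn}\text{ for all }n\ge K\ell\big)\ge1-\varepsilon .$$

*(ii) If $h\le1/(K|S|)$, then for all $x,y\in\mathcal B$, almost surely,*
$$\limsup_{n\to\infty}\frac1n\log\|X_n-Y_n\|_\infty\le-c .$$

For path measures the remaining hypothesis is automatic.

**Theorem 3.3 (Paths).** *In setting (P), $\mathrm{LSI}(\Lambda)$ holds with $\Lambda$ depending only on $V$ and $m$. Hence Theorems 3.1 and 3.2 and Corollary 3.1 hold with constants independent of the length $\tau$ and the mesh $\delta$.*

In higher dimensions a phase transition can intervene. For a Gaussian mixture potential we show that it is the only obstruction.

**Theorem 3.4 (Sharp threshold).** *In setting (L), let*
$$V(u)=\tfrac12\varrho u^2-\log\cosh(\beta u),\qquad\chi_N=\sum_{r\in S}\int q(0)q(r)\,d\pi,$$
*with $\varrho,\beta>0$. Fix $m$ and $T$ as in Assumption 2.2. The following are equivalent.*

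1. *$\sup_N\chi_N<\infty$.*
2. *$\mathrm{LSI}(\Lambda)$ holds with $\Lambda$ independent of $N$.*
3. *Exact pHMC satisfies (8) with constants independent of $N$.*

**Remark 3.1.** This potential is convex exactly when $\beta^2\le\varrho$. The proof below represents $\pi$ by an Ising model whose couplings at a site sum to at most $\beta^2(\varrho^{-1}-(\varrho+2d)^{-1})$. By Dobrushin's criterion, $\chi_N$ is bounded when this number is below one. For $d\ge2$ and large $\beta$, comparison with the nearest-neighbour Ising model shows that $\chi_N$ is unbounded. Since $\chi_N$ increases with $\beta$, for $d\ge2$ the threshold is a critical value $\beta_c\in(\sqrt\varrho,\infty)$.

### 3.3 Proofs

#### 3.3.1 A Priori Estimates

Until Section 3.3.5, all chains are exact or unadjusted. Let $\Gamma=e^{LC}$, a symmetric and positivity-preserving operator. Put $e_s^\pm(r)=e^{\pm a_0|r-s|}$. By (3) we have $Ce_s^\pm\le Ke_s^\pm$, so there is a constant $\gamma$ with
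$$\Gamma^ne_s^\pm\le e^{\gamma n}e_s^\pm,\qquad\Gamma^n1\le e^{\gamma n}. \tag{10}$$

**Lemma 3.1.** *For all $t\le T$ we have $|q_t(x,v)-q_t(y,v)|\le\Gamma|x-y|$. Moreover,*
$$q_T(x,v)-q_T(y,v)=(x-y)\cos T+Cg\qquad\text{with }|g|\le L\Gamma|x-y|. \tag{11}$$

*Proof.* The difference $z_t$ satisfies $|z_t|\le|z_0|+L\int_{[0,t)}C|z_{t'}|\,\nu_h(dt')$. Iterate this inequality, using $\nu_h([0,T))\le1$, and insert the result in (6). ∎

Since $F'$ and $F''$ are bounded, $q_T$ is $C^1$ on $\mathcal B\times\mathcal B$, and its derivative is bounded by $K$ and $K$-Lipschitz. Let $J_{k,n}$ be the derivative of the map $X_k\mapsto X_n$, and let $J_n=J_{0,n}$. Proposition 3.1 and Lemma 3.1 give, for $z\ge0$,
$$0\le J_nz\le\Gamma^nz,\qquad J_{k,k+1}z\le z\cos T+LC\Gamma z. \tag{12}$$

To measure the size of a configuration near a point, define
$$\|x\|_{(s)}=\sup_r\frac{|x(r)|}{1+a|r-s|},\qquad w_x(s)=1+\|x\|_{(s)},$$
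where $a\in(0,1]$ is fixed in the next lemma. Since $w_x(r)\le(1+|r-s|)w_x(s)$, (10) implies
$$\Gamma^nw_x^p\le K_pe^{\gamma n}w_x^p\qquad(p\ge1). \tag{13}$$

**Lemma 3.2.** *There are constants $a$ and $\lambda<1$ such that*
$$w_{q_T}\le\lambda w_x+Kw_v,\qquad w_{q_t}\le K(w_x+w_v)\quad(t\le T).$$
*The same bounds hold with $1+\|\cdot\|_\infty$ in place of $w$. Consequently,*
$$w_{X_n}\le\lambda^nw_x+G_n,\qquad\sup_{n,s}\mathbb E\,G_n(s)^k\le K_k. \tag{14}$$
*If $Z$ has law $\pi$ or $\pi_0$, then $\mathbb E\,w_Z(s)^k\le K_k$ and $\mathbb E\|Z\|_\infty^k\le K_k\log^k(2|S|)$.*

*Proof.* By (2) and (3),
$$\|CF(q)\|_{(s)}\le\kappa\|q\|_{(s)}+K,\qquad\kappa=(1+Ka)(1-\mu/m^2).$$
Choose $a$ so that $\kappa<1$. The trapezoidal rule underestimates the integral of a concave function, so $\int_{[0,t)}\sin(t-t')\,\nu_h(dt')\le1-\cos t$ at grid times. If $M$ is the maximum of $\|q_t\|_{(s)}$ over grid times, then at these times
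$$\|q_t\|_{(s)}\le\|x\|_{(s)}\cos t+\kappa(1-\cos t)M+Kw_v(s).$$
Evaluating at a maximizing time gives $M\le\|x\|_{(s)}+Kw_v(s)$. Evaluating at $T$ then gives the first claim, with $\lambda=\cos T+\kappa(1-\cos T)$. Other times are covered by (6). The argument with $a=0$ treats the supremum norm.

Iteration gives (14) with $G_n=K\sum_{j=1}^n\lambda^{n-j}w_{v_j}$. The moment bounds for $\pi_0$, and hence for $G_n$, follow from (4) by a union bound. For $\pi$, apply the iterated inequalities to the stationary exact chain and let $n\to\infty$. ∎

In the next lemma, superscripts indicate the step size.

**Lemma 3.3.** *We have $|q_T^h-q_T^0|\le Kh^2(w_x+w_v)^2$. For $z\ge0$,*
$$\mathbb E\|J_n^hz-J_n^0z\|_1\le K_nh\int_Szw_x .$$

*Proof.* Let $W=w_x+w_v$. The exact path and its first two time derivatives are bounded by $KW$. Along this path, the integrand in (6) thus has first and second derivatives in $t'$ bounded by $KW$ and $KW^2$. Its trapezoidal error is at most $K(hW)^j$ for $j=1,2$. Iterating as in Lemma 3.1 and using (13), we get $|q_t^h-q_t^0|\le K(hW)^j$ at grid times.

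Now let $W=w_x+\sum_{k\le n}w_{v_k}$. By induction, the two trajectories differ by at most $K_nhW$ at all grid times of the first $n$ iterations. Within an iteration, the tangent vector solves
$$z_t=z_0\cos t+\int_{[0,t)}\sin(t-t')\,C\big(F'(q_{t'})z_{t'}\big)\,\nu_h(dt').$$
The exact tangent vector and its time derivative are bounded in absolute value by $\Gamma^{n+1}z$. It therefore solves the equation for step size $h$ up to an error of at most $K_nh\,C(W\Gamma^{n+1}z)$, which accounts for changing both $\nu_0$ to $\nu_h$ and $F'(q^0)$ to $F'(q^h)$. By symmetry and (13), this error has $L^1$ norm at most $K_nh\int zW$. Apply Gronwall's inequality in $L^1$ and use $\mathbb EW\le K_nw_x$. ∎

#### 3.3.2 From Entropy to Single Trajectories

In this subsection $h=0$ and $\mathrm{LSI}(\Lambda)$ holds. Write $f_s(q)=q(s)$.

Entropy decay cannot be applied directly to the chain started at a point, because in the continuum its law is singular with respect to $\pi$ at all times. Monotonicity will let us enclose it between two chains of controlled entropy.

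**Lemma 3.4.** *Let $\theta=\cosh T-\cot T\sinh T$. Then $\theta\in(0,1)$. If $f\in C^1(\mathcal B)$ and $f,Df$ grow at most exponentially, then*
$$|\nabla Pf|_{\mathcal H}(x)\le\theta\,P|\nabla f|_{\mathcal H}(x)+\cot T\sup_{|\zeta|_{\mathcal H}=1}\mathbb E\big[f(q_T(x,v))\langle v,\zeta\rangle_{\mathcal H}\big]. \tag{15}$$
*Moreover, there is a constant $c_1>0$ such that, for $Z\sim\pi$ and $\psi=Cg$ with $g\in\mathcal B$,*
$$|\mathbb E\,P^nf_s(Z+\psi)-\pi(f_s)|\le Ke^{-c_1n}|\psi|_{\mathcal H}. \tag{16}$$

*Proof.* The bounds on $\theta$ amount to $\tanh T<\tan T$ and $\tanh(T/2)<\cot T$, which hold for $T\le1$.

Let $z_t$ be the derivative of $q_t(x,v)$ in the direction $(\zeta,-\zeta\cot T)$. Then
$$z_t=\frac{\sin(T-t)}{\sin T}\,\zeta+\int_0^t\sin(t-t')\,C\big(F'(q_{t'})z_{t'}\big)\,dt' .$$
We have $|C(F'z)|_{\mathcal H}\le Lm^{-2}|z|_{\mathcal H}=2|z|_{\mathcal H}$. Hence $|z_t|_{\mathcal H}\le y(t)|\zeta|_{\mathcal H}$, where $y''=y$, $y(0)=1$ and $y'(0)=-\cot T$. Note that $y(T)=\theta$. Gaussian integration by parts in $v$ gives
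$$D(Pf)(x)\zeta=\mathbb E[Df(q_T)z_T]+\cot T\;\mathbb E[f(q_T)\langle v,\zeta\rangle_{\mathcal H}],$$
where $\langle v,\zeta\rangle_{\mathcal H}$ is the Wiener integral. This proves (15).

The law of $Z+\psi$ has a density $f$ with respect to $\pi$, given by
$$\log f(q)=\langle g,q\rangle-\tfrac12|\psi|_{\mathcal H}^2+\Phi(q)-\Phi(q-\psi).$$
Thus $\log f$ is Lipschitz and $C^1$, with $|\nabla\log f|_{\mathcal H}\le3|\psi|_{\mathcal H}$. By reversibility, the density after $n$ steps is $P^nf$, and its logarithm is again Lipschitz and $C^1$.

Let $E_n=\operatorname{Ent}_\pi P^nf$ and $I_n=I(P^nf)$. Apply (15) to $P^nf$ and divide by $\sqrt{P^{n+1}f}$. Bound the first term by Cauchy–Schwarz and the second by (5), applied in the variable $v$. Taking $L^2(\pi)$ norms yields
$$\sqrt{I_{n+1}}\le\theta\sqrt{I_n}+\cot T\sqrt{2(E_n-E_{n+1})}.$$
With $b=2\cot^2T/(1-\theta)$, convexity gives
$$I_{n+1}+bE_{n+1}\le I_n+bE_n-(1-\theta)I_n .$$
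Since $I_n+bE_n\le(1+b\Lambda/2)I_n$, the left side decays geometrically, and $E_n\le Ke^{-2c_1n}|\psi|_{\mathcal H}^2$.

Finally, $|\nabla f_s|_{\mathcal H}^2=C(s,s)\le K$. By Herbst's argument, $f_s-\pi(f_s)$ satisfies the hypothesis of (5) with $\sigma^2=\Lambda C(s,s)$. This gives (16). ∎

**Lemma 3.5.** *For all $x,s,n$, we have $|P^nf_s(x)-\pi(f_s)|\le Ke^{-cn}w_x(s)$.*

*Proof.* Let $Z$ be the stationary exact chain, and write $n=k+j$. Iterating (11) gives
$$X_k-Z_k=(\cos T)^k(x-Z_0)+Cg,\qquad|g|\le L\sum_{i<k}(\cos T)^{k-1-i}\,\Gamma|X_i-Z_i| .$$
Lemma 3.2, (13) and Minkowski's inequality show that $\mathbb E|g(r)|^p\le K_pw_x(r)^p$ for every $p\ge1$.

For $M\ge1$ define the deterministic functions
$$\bar g(r)=Mw_x(s)(1+|r-s|)^{-d-1},\qquad\psi=C\bar g .$$
By (3), $|\psi|_{\mathcal H}\le K\|\bar g\|_1\le KMw_x(s)$, with no dependence on the volume. We have
$$Z_k-\psi-\xi\le X_k\le Z_k+\psi+\xi,\qquad\xi:=(\cos T)^k|x-Z_0|+C(|g|-\bar g)^+ .$$
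Use $(|g|-\bar g)^+\le|g|^p\bar g^{1-p}$, and bound all polynomial factors in $|r-s|$ by $K_pe_s^+(r)$. This gives
$$\mathbb E\xi\le K_p\,w_x(s)\big((\cos T)^k+M^{1-p}\big)e_s^+ .$$

Let $\Xi$ be the composition of the next $j$ random maps. It is independent of $Z_k$. By Proposition 3.1 and Lemma 3.1,
$$\Xi(Z_k-\psi)-\Gamma^j\xi\;\le\;X_n\;\le\;\Xi(Z_k+\psi)+\Gamma^j\xi .$$
Evaluate at $s$, take expectations, and apply (16) and (10):
$$|P^nf_s(x)-\pi(f_s)|\le K_pw_x(s)\Big(Me^{-c_1j}+e^{\gamma j}M^{1-p}+e^{\gamma j}(\cos T)^k\Big).$$
Choose $M=e^{c_1j/2}$, and fix $p$ with $(p-1)c_1/2>\gamma$. The first two terms then decay exponentially in $j$. Taking $j=\lfloor\epsilon n\rfloor$ for a small constant $\epsilon>0$ makes all three decay exponentially in $n$. ∎

Because the derivative is positive, its expected size can be read off from the semigroup. This lets us pass from laws to the coupling.

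**Lemma 3.6.** *For $z\ge0$, we have $\mathbb E\|J_nz\|_1\le Ke^{-cn}\int_Szw_x$.*

*Proof.* Put $u_n=P^nf_s-\pi(f_s)$. By (15), Cauchy–Schwarz, Lemma 3.5 and (14),
$$|\nabla u_{n+1}|_{\mathcal H}(x)\le\theta P|\nabla u_n|_{\mathcal H}(x)+Ke^{-cn}w_x(s).$$
Iterating and using (14) again gives $|\nabla u_n|_{\mathcal H}(x)\le Ke^{-cn}w_x(s)$.

The function $C_r=C(\cdot,r)$ is nonnegative and satisfies $|C_r|_{\mathcal H}\le K$. Since $\mathbb E[J_nC_r](s)=Du_n(x)C_r$, the last bound, (12) and (10) give
$$0\le\mathbb E[J_nC_r](s)\le K\min\big\{e^{-cn}w_x(s),\;e^{\gamma n-a_0|r-s|}\big\}.$$
A geometric mean with a small weight on the second term bounds this by $Ke^{-c(n+|r-s|)}w_x(s)$. Integrating over $s$, and then over $r$ against $g\ge0$, we obtain
$$\mathbb E\|J_nCg\|_1\le Ke^{-cn}\int_Sgw_x. \tag{17}$$
Repeated use of (12) yields
$$J_nz\le(\cos T)^nz+L\sum_{k=1}^n(\cos T)^{k-1}J_{k,n}C\Gamma z .$$
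Apply (17) conditionally on $X_k$. By (14) and (13), $\mathbb E\|J_{k,n}C\Gamma z\|_1\le Ke^{-c(n-k)}\int zw_x$. Summation proves the lemma. ∎

#### 3.3.3 Exact and Unadjusted pHMC

*Proof of Theorem 3.1.* Let $z\ge0$ and $p,k,b\ge1$. By (14),
$$w_{X_n}^p\le2^p\big(\lambda^{np}w_x^p+b^p+b^{-k}G_n^{p+k}\big).$$
Multiply by $J_nz$ and integrate. For the first and third terms use the deterministic bound $J_nz\le\Gamma^nz$. For the second use Lemmas 3.6 and 3.3. We get
$$\mathbb E\int_S(J_nz)\,w_{X_n}^p\le\Big(K_p\lambda^{np}e^{\gamma n}+2^pb^p(Ke^{-cn}+K_nh)+K_{p,k}b^{-k}e^{\gamma n}\Big)\int_Szw_x^p .$$
Fix $p$ with $\lambda^pe^\gamma<1$. Put $b=e^{cn/(2p)}$, and fix $k>2p\gamma/c$. We can then choose a constant $n=n_0$, and afterwards $h_0$, such that the bracket is at most $\frac12$ for $h\le h_0$.

The chain rule and the Markov property allow us to iterate this estimate. Fewer than $n_0$ remaining steps cost a constant factor in $L^1$, so
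$$\mathbb E\|J_nz\|_1\le Ke^{-cn}\int_Szw_x^p\qquad\text{for all }n.$$
Use $|J_nz|\le J_n|z|$ and integrate along the segment from $x$ to $y$:
$$\mathbb E\|X_n-Y_n\|_1\le Ke^{-cn}\int_S|x-y|\,(w_x+w_y)^p. \tag{18}$$
This implies (8).

By (12) and (3), $\|J_{n+1}1\|_\infty\le\cos T\,\|J_n1\|_\infty+K\|J_n1\|_1$. The operator norm of the positive operator $J_n$ on $\mathcal B$ equals $\|J_n1\|_\infty$. Therefore
$$\mathbb E\|J_n\|_{\mathcal B\to\mathcal B}\le K|S|(1+\|x\|_\infty)^pe^{-cn}, \tag{19}$$
and (9) follows by integrating along the segment again. ∎

*Proof of Corollary 3.1.* Let $Z$ be the stationary exact chain. Let $Y^{(k)}$ agree with $Z$ up to time $k$ and use step size $h$ afterwards. By (18) and Lemma 3.2,
$$\mathbb E\|X_n-Y_n^{(0)}\|_1\le K|S|(1+\|x\|_\infty)^{p+1}e^{-cn}.$$
By Lemma 3.3, $Y^{(k)}$ and $Y^{(k+1)}$ differ at time $k+1$ by at most $Kh^2(w_{Z_k}+w_{v_{k+1}})^2$. Applying (18) from that time gives
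$$\mathbb E\|Y_n^{(k)}-Y_n^{(k+1)}\|_1\le K|S|h^2e^{-c(n-k)}.$$
Sum over $k<n$ and note that $Y_n^{(n)}\sim\pi$. ∎

#### 3.3.4 Paths and Lattices

For finite $S$, define the tilted measures
$$d\pi_{t,\eta}\propto\exp\big(\langle\eta,q\rangle-\tfrac t2\|q\|_2^2\big)\,d\pi .$$

**Lemma 3.7.** *Suppose that for all $\eta$ and all $t\in[0,L]$, the covariance operator of $\pi_{t,\eta}$ on $L^2(S)$ has norm at most $\chi$. Then $\mathrm{LSI}(e^{\chi L})$ holds.*

*Proof.* Let $\eta_t=tq+B_t$, where $q\sim\pi$ and $B$ is an independent standard Brownian motion in $L^2(S)$. Given the observations up to time $t$, the law of $q$ is $\pi^t:=\pi_{t,\eta_t}$. The process $M_t=\pi^t(f)$ is a martingale whose quadratic variation has derivative $\|\operatorname{Cov}_{\pi^t}(f,q)\|_2^2$. Hence $E(t)=\mathbb E\operatorname{Ent}_{\pi^t}f$ satisfies
$$E'(t)=-\tfrac12\,\mathbb E\big[\|\operatorname{Cov}_{\pi^t}(f,q)\|_2^2/M_t\big].$$
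The covariance bound holds for all linear tilts, so it bounds the Hessian of the log-Laplace transform of $\pi^t$. Thus (5) applies to centred unit linear functionals with $\sigma^2=\chi$, and $E'\ge-\chi E$.

At $t=L$, the negative log-density has Hessian $-\Delta+V''+L\ge C^{-1}$. The Bakry–Émery criterion and averaging give $E(L)\le\frac12I(f)$. Therefore $E(0)\le\frac12e^{\chi L}I(f)$. ∎

*Proof of Theorem 3.3.* We first work on a grid. Write $\pi_{t,\eta}\propto e^{-\mathcal A}$ and $\tilde V(u)=V(u)+tu^2/2$, where $t\le L$. All estimates will be uniform in $t$ and $\eta$.

*Step 1: comparison.* The mixed partial derivatives of $\mathcal A$ are nonpositive. By the FKG inequality (Preston 1974), increasing functions are positively correlated. In particular, the law on a grid interval is stochastically increasing in its boundary values and in $\eta$.

Suppose that $\psi\ge A$ on the interval, endpoints included, and that $(\mu-\Delta)\psi\ge\tilde\eta$ in its interior. We claim:

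$(*)$ If the boundary values are raised by at most $\psi$ and $\tilde\eta$ is added to $\eta$, then the new law is stochastically dominated by the old law translated by $\psi$.

We may assume that the boundary values are raised by exactly $\psi$. Translate the new law by $-\psi$. Its log-density with respect to the old law has $L^2$ gradient
$$\tilde\eta+\Delta\psi-\big(\tilde V'(q+\psi)-\tilde V'(q)\big)\le\tilde\eta-(\mu-\Delta)\psi\le0 .$$
So $(*)$ follows from FKG. The same proof works on the whole circle.

*Step 2: variances.* Apply $(*)$ on $S$ with $\tilde\eta=\delta^{-1}\mathbf 1_{\{s\}}$ and $\psi=A+(\mu-\Delta)^{-1}\tilde\eta\le K$, starting from the fields $\eta$ and $\eta-\tilde\eta$. It follows that tilting by $e^{\pm q(s)}$ moves the mean of $q(s)$ by at most $K$. Convexity of the log-Laplace transform gives $\log\mathbb Ee^{\pm(q(s)-\mathbb Eq(s))}\le K$. Hence $\operatorname{Var}q(s)\le K$.

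*Step 3: boundary influence.* On an interval with fixed right boundary value, the field is a Markov chain from left to right. For $r<r'$ and increasing $\phi$, put
$$Q\phi(u)=\mathbb E[\phi(q(r'))\mid q(r)=u],\qquad\operatorname{osc}\phi=\sup_u\big(\phi(u+4A)-\phi(u)\big).$$
Then $Q\phi$ is increasing, and $(*)$ with $\psi=4A$ gives $\operatorname{osc}Q\phi\le\operatorname{osc}\phi$.

Let $\kappa>0$ solve $2\cosh\kappa-2=\mu$. Let $l$ be the smallest multiple of $\delta$ with $l\ge\max\{1,\kappa^{-1}\log4\}$. Suppose that $r'=r+l$ and that $r+2l$ lies in the interval. Since $\delta\le1$, the function $\psi=A+4Ae^{-\kappa(\cdot-r)}$ satisfies $(\mu-\Delta)\psi\ge0$, and $\psi(r')\le2A$. By $(*)$,
$$Q\phi(u+4A)-Q\phi(u)\le\mathbb E\,g(\xi),\qquad g(y):=\phi(y+2A)-\phi(y),$$
where $\xi$ has the law of $q(r')$ given $q(r)=u$.

Let $\sigma$ be the tent function on $[r,r+2l]$ of height $2A$. Under the conditional law, $\mathbb E[D\mathcal A(q)\sigma]=0$ by integration by parts. The relative entropy of this law with respect to its translate by $-\sigma$ is therefore
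$$\mathbb E[\mathcal A(q+\sigma)-\mathcal A(q)]\le\tfrac12\langle\sigma,(3m^2-\Delta)\sigma\rangle\le K .$$
By the Bretagnolle–Huber inequality, the laws of $\xi$ and $\xi+2A$ have total variation distance at most $1-2\epsilon$, with $\epsilon=e^{-K}/4$. Since $g\ge0$ and $g(y)+g(y+2A)\le\operatorname{osc}\phi$,
$$\mathbb Eg(\xi)-\mathbb Eg(\xi+2A)\le(1-2\epsilon)\operatorname{osc}\phi,\qquad\mathbb Eg(\xi)+\mathbb Eg(\xi+2A)\le\operatorname{osc}\phi .$$
Adding these gives $\operatorname{osc}Q\phi\le(1-\epsilon)\operatorname{osc}\phi$.

Iterate, starting from $\phi(u)=u$. Raising one boundary value by $4A$ then raises the mean at distance $R$ from it by at most $Ke^{-cR}$, uniformly in both boundary values.

*Step 4: covariances.* Conditioning on $q(s)=u$ cuts $S$ into intervals. On the circle both boundary values equal $u$, and we change them one at a time. By Step 3, the increasing function $\phi(u)=\mathbb E[q(r)\mid q(s)=u]$ satisfies
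$$|\phi(u)-\phi(u')|\le Ke^{-c|r-s|}(1+|u-u'|).$$
For independent copies $\xi,\xi'$ of $q(s)$, Step 2 now gives
$$0\le\operatorname{Cov}(q(s),q(r))=\tfrac12\mathbb E\big[(\xi-\xi')(\phi(\xi)-\phi(\xi'))\big]\le Ke^{-c|r-s|}.$$
Schur's test and Lemma 3.7 prove the theorem on grids.

*Step 5: the continuum.* Piecewise linear interpolation $\iota$ does not increase the Cameron–Martin norm. Hence $|\nabla(f\circ\iota)|\le|\nabla f|\circ\iota$, and the interpolated grid measures satisfy $\mathrm{LSI}(\Lambda)$ with the same $\Lambda$.

Let $B$ be a Brownian bridge, to which we add a Lebesgue-distributed constant in the case of the circle. The interpolated measures are the laws of $\iota B$ reweighted by $\exp(-\delta\sum_sV(B(s)))$, and $\pi$ is the law of $B$ reweighted by $\exp(-\int V(B))$. We have $V(u)\ge\mu u^2/4-K$, and the integrands in Definition 2.1 are continuous and grow at most exponentially. For fixed $\tau$, dominated convergence lets us send $\delta\to0$. ∎

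For the next proof we use Corollary 1.3 of Ding, Song and Sun (2023). It states that in a finite ferromagnetic Ising model with an arbitrary external field, $\operatorname{Cov}(\sigma_s,\sigma_r)$ is at most the value of $\mathbb E[\sigma_s\sigma_r]$ at zero field.

*Proof of Theorem 3.4.* $1\Rightarrow2$. Write $2\cosh(\beta u)=\sum_{\sigma=\pm1}e^{\beta\sigma u}$ at each site, and let $\Sigma_t=(\varrho+t-\Delta)^{-1}$. Entrywise, $0\le\Sigma_t\le\Sigma_0$.

Under $\pi_{t,\eta}$ and given $\sigma$, the field $q$ is Gaussian with mean $\Sigma_t(\beta\sigma+\eta)$ and covariance $\Sigma_t$. The spins form an Ising model with couplings $\beta^2\Sigma_t(s,r)$ and external field $\beta\Sigma_t\eta$. Thus
$$\operatorname{Cov}(q)=\Sigma_t+\beta^2\Sigma_t\operatorname{Cov}(\sigma)\Sigma_t .$$
The entries of $\operatorname{Cov}(\sigma)$ are nonnegative by FKG. By the Ding–Song–Sun inequality and Griffiths' monotonicity in the couplings, they are largest when $\eta=0$ and $t=0$. So $\operatorname{Cov}(q)$ has nonnegative entries and row sums at most $\chi_N$, and Lemma 3.7 applies.

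$2\Rightarrow3$ is Theorem 3.1.

$3\Rightarrow1$. The function $f(q)=\sum_sq(s)$ has mean zero and variance $|S|\chi_N$. Integrating (8) over $y\sim\pi$ gives $\|P^nf\|_{L^2(\pi)}\le K_Ne^{-cn}$. As $P$ is self-adjoint, the spectral measure of $f$ is supported in $[-e^{-c},e^{-c}]$. The exact flow preserves $\pi\otimes\pi_0$, so
$$(1-e^{-c})|S|\chi_N\le\tfrac12\mathbb E\big(f(q_T)-f(q_0)\big)^2\le\tfrac12T^2\,\mathbb Ef(v)^2=\frac{T^2|S|}{2m^2}.$$
Hence $\chi_N$ is bounded. ∎

#### 3.3.5 Adjusted pHMC

In this subsection $\|\cdot\|$ is the supremum norm.

**Lemma 3.8.** *Let $M=1+\|x\|+\|v\|$ and $\|x-y\|\le1$. Then*
$$|\Delta H(x,v)|\le K|S|\min\{hM^2,h^2M^3\},\qquad|\alpha(x,v)-\alpha(y,v)|\le K|S|M\|x-y\| .$$

*Proof.* Between kicks, $\ddot q=-q$ and $\|q\|,\|\dot q\|\le KM$. Hence $|\varphi'|\le K|S|M^2$ and $|\varphi''|\le K|S|M^3$. The first line of (7) is the sum of the $T/h$ trapezoidal errors for $\int\varphi$. The second line is at most $K|S|h^2M^2$ in absolute value. This proves the first bound.

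By (6) and Lemma 3.1, $q_t$ and $\dot q_t$ are $K$-Lipschitz in $x$. The $\varphi$-terms in (7) have total weight $T$, so $|\Delta H(x,v)-\Delta H(y,v)|\le K|S|M\|x-y\|$. Finally, $u\mapsto1\wedge e^{-u}$ is $1$-Lipschitz. ∎

*Proof of Theorem 3.2(i).* Let $c_2$ be a rate valid in (9) and (19). Choose a constant $\gamma_1$ such that every $n$-fold composition of proposal maps, and also its derivative, is $e^{\gamma_1n}$-Lipschitz. Fix $\vartheta\in(0,1)$ with
$$\vartheta\gamma_1-(1-\vartheta)c_2/4\le-c_2/8 .$$
Put $l=\lceil K_1\ell\rceil$, $\omega=e^{-K_2l}$ and $n_1=K_3l$. The integers $K_1,K_2,K_3$ are chosen large in this order. The constant in the step size condition is chosen last.

*Initial approach.* By (9), Lemma 3.2 and Markov's inequality, the unadjusted chains from $x$ and $Z_0$ are more than $\omega$ apart at time $n_1$ with probability at most
$$K|S|(R+\ell)^{p+1}e^{-c_2n_1}/\omega\le\varepsilon/4 .$$
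By Lemma 3.8, the probability that a Metropolis test fails along either trajectory by time $n_1$ is at most $Kn_1|S|h^2(R+\ell)^3\le\varepsilon/4$. Outside these two events, $\|X_{n_1}-Z_{n_1}\|\le\omega$.

*Good blocks.* Divide the iterations after $n_1$ into blocks of length $l$. Call a block *good* if $Z$ accepts all its proposals and the composed proposal map has derivative of norm at most $e^{-c_2l/2}$ at the starting value of $Z$. By stationarity, (19) and Lemma 3.8, a block is bad with probability at most
$$K|S|\ell^pe^{-c_2l/2}+Kl|S|h^2\ell^3\le\vartheta\varepsilon/4 .$$
The indicators of bad blocks form a stationary sequence. By the maximal ergodic inequality, which does not require ergodicity, the following holds with probability at least $1-\varepsilon/4$: for every $j$, at most $\vartheta j$ of the first $j$ blocks are bad.

Let $\tilde X$ start from $X_{n_1}$ and copy the acceptance decisions of $Z$. A good block entered at distance at most $\omega$ multiplies $\|\tilde X-Z\|$ by at most
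$$e^{-c_2l/2}+e^{\gamma_1l}\omega\le e^{-c_2l/4}.$$
Any block, or part of a block, multiplies it by at most $e^{\gamma_1l}$. Outside the three exceptional events, induction shows that the distance after $j$ blocks is at most $\omega e^{-c_2jl/8}$. Thus, for all $n\ge n_1$,
$$\|\tilde X_n-Z_n\|\le\omega_n:=\omega\, e^{(\gamma_1+c_2)l}e^{-c_2(n-n_1)/8}\le e^{-c_2(n-n_1)/8}.$$

*Agreement of the decisions.* By Lemma 3.8, a point within $\omega_n$ of $Z_n$ can receive a different decision from $Z_n$ only if
$$|U_{n+1}-\alpha(Z_n,v_{n+1})|\le K|S|(1+\|Z_n\|+\|v_{n+1}\|)\,\omega_n .$$
The probability that this happens for some $n\ge n_1$ is at most $K|S|\ell\sum_{n\ge n_1}\omega_n\le\varepsilon/4$, by the choice of $K_2$.

Outside the four exceptional events, $X_n=\tilde X_n$ for all $n\ge n_1$. Hence $\|X_n-Z_n\|\le e^{-c_2n/16}$ for all $n\ge2n_1$. ∎

*Proof of Theorem 3.2(ii).* Let $M_n=1+\max\{\|X_n\|,\|Y_n\|\}$ and $R_0=K_4\log(2|S|)$, with $K_4$ a large constant. Suppose that $M_n=M>R_0$.

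By Lemma 3.2, there is a constant $c_3>0$ such that, when $\|v_{n+1}\|\le c_3M$, both proposals satisfy $1+\|q_T\|\le(1+\lambda)M/2$. By (4), this event has probability at least $\frac12$. On it we have $M_{n+1}\le M$. Because the uniform variable is shared, Lemma 3.8 shows that both proposals are then accepted with probability at least $e^{-Kh|S|M^2}$.

On the complementary event, the increase is at most $K(1+\|v_{n+1}\|)$. Using (4), we obtain a constant $c_4>0$ with
$$\mathbb E[M_{n+1}-M_n\mid X_n,Y_n]\le-\tfrac14(1-\lambda)Me^{-Kh|S|M^2}+K|S|e^{-c_4M^2}.$$
If $Kh|S|\le c_4/2$ and $K_4$ is large, the right side is negative.

Thus $M_n$, stopped on entering $[1,R_0]$, is a nonnegative supermartingale and converges almost surely. Suppose that it never enters. Then it stays bounded, so the conditional probability of a drop by the factor $(1+\lambda)/2$ stays bounded below. By the conditional Borel–Cantelli lemma, infinitely many such drops occur, which contradicts convergence. It follows that $M_n\le R_0$ infinitely often, almost surely.

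For a large enough constant $K$, the condition $h\le1/(K|S|)$ implies the step size condition of (i) with $R=R_0$ and $\varepsilon=\frac14$. Compare both chains with the same stationary chain. Whenever $M_0\le R_0$, the event
$$\mathcal E=\Big\{\limsup_n\tfrac1n\log\|X_n-Y_n\|\le-c\Big\}$$
then has probability at least $\frac12$.

This event is shift invariant. From any starting pair, its conditional probability given the first $n$ steps is therefore at least $\frac12$ for infinitely many $n$. Lévy's zero–one law gives $\mathbb P(\mathcal E)=1$. ∎

## 4 Conclusion

For scalar fields under Assumptions 2.1 and 2.2, the synchronous coupling of pHMC does not need convexity. It contracts at a rate independent of mesh and length for all such path measures, and up to the phase transition for the lattice double well of Theorem 3.4.

The results have three limitations. The order argument uses scalar fields and bounded $V''$, so vector-valued paths and quartic growth are not covered. The constants depend on the barrier heights and have not been optimized. For adjusted pHMC we obtain a pathwise rate with a step size that depends on the volume, and we do not claim a spectral gap.

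In particular, the experiment of Pidstrigach (2020), which uses a quartic potential, $m=0$ and $T=2.4$, lies outside our assumptions. Our theorems apply to that double well at every barrier height once it is smoothly continued with quadratic growth outside an arbitrarily large interval and the sampler is tuned as above.
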